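# The time-arrow in finite-window estimation: exact error exponents for processes with analytically continuable range

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector-valued stationary process can be regular in one time-direction and deterministic in the other. Chen, Karlsson and Georgiou characterized the regular rank-one processes with this property. We treat arbitrary dimension and rank, and determine how fast the present is recovered from $N$ past or $N$ future values. We assume that the range of the spectral density continues, as a multivalued function, outside a finite set; an example shows that backward determinism alone implies no rate. If the branches of the range span the whole space, and a mild condition holds at $0$ and $\infty$, then every eigenvalue of the forward and backward error covariances has an exact exponential rate. One extremal problem gives the rates in both directions. For regular processes whose range has only power and logarithmic singularities, backward determinism is equivalent both to a monodromy condition and to exponential decay of the error. In the harmonic-series example of Chen, Karlsson and Georgiou, both backward eigenvalues are $9^{-N+o(N)}$, while the forward ones are $2+o(1)$ and $81^{-N+o(N)}$.

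## I. Introduction

Szegő's formula [2] and its multivariate form, due to Wiener and Masani [3], give the determinant of the one-step prediction error covariance as
$$\det\Omega=\exp\int\log\det\Phi ,$$
where $\Phi$ is the spectral density. When $\Phi$ is rank-deficient, both sides vanish and the formula says little about $\Omega$. Past and future may then carry very different information about the present.

Chen, Karlsson and Georgiou [1] described the extreme case for rank one, using the work of Douglas, Shapiro and Shields [4]. Their main theorem concerns the process obtained by passing one white noise through two nonzero filters $g,h\in H_2$. It states that this process is backward deterministic if and only if
$$g\bar h/(\bar g h)\ \text{ is not a quotient of two inner functions.}\tag{1}$$
They also asked how the window lengths needed for estimation compare in the two time-directions.

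The purpose of this paper is to give a quantitative form of their theorem for every rank. Suppose that the range of $\Phi$ continues meromorphically along all paths avoiding a finite set. We associate with it one extremal object, the *Green gauge*. If the branches of the range span the whole space, and $0$ and $\infty$ are tame in the sense of Section IV, the Green gauge gives the exact exponential rate of every eigenvalue of both finite-window error covariances. The spanning condition can be dropped in the presence of exponentially small measurement noise. The number of eigenvalues that fail to decay exponentially is determined by the monodromy of the range. For $n$ fractionally integrated processes with a common input and orders distinct modulo one, all backward eigenvalues are $\binom{2n-1}{n}^{-2N+o(N)}$.

The infinite-window problem for higher rank belongs to the classical theory of Rozanov [5] and Matveev [6]; see also Kang's description of the kernels of block Hankel operators [7, Theorem 2.7]. For scalar processes, Rosenblatt [8] found the exponential rate when the spectrum is an arc, and extensions are surveyed in [9]. Root asymptotics for determinants of matrix orthogonal polynomials appear in [10, Section 5]. In those results the rate comes from the support of the spectrum. In our examples the support is the whole circle, and the decay comes from the branching of the range. We know of no earlier determination of these rates.

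The idea that branching governs approximation rates through Green functions on Riemann surfaces comes from Padé approximation, in particular from Nuttall [11] and Stahl [12]; see also [13]. Our Lemma 3 was suggested by a theorem of Eremenko, Fuglede and Sodin on lower envelopes of subharmonic functions [14]. Its proof uses sup-convolution, a device from the theory of viscosity solutions [15].

Section II collects background. Section III shows that condition (1) is compatible with essentially any rate. Section IV returns to the harmonic-series example of [1] and introduces our class of processes. Section V contains the main theorem and two corollaries, which are proved in the Appendix.

We write $\mathbb D$ for the unit disc and $\mathbb T$ for the unit circle. Unmarked integrals are over $\mathbb T$ with normalized Lebesgue measure, and $\mathbf 1$ is the identity matrix. The Hardy spaces are $H_p$, and $U^*$ is the backward shift on $H_2$. The field of quotients of $H_\infty$ functions is $\mathcal N^+$, and $\mathcal N^-$ consists of their complex conjugates on $\mathbb T$. For a space $W$ of columns, $W^\perp$ is the space of rows that annihilate it.

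## II. Preliminaries

Let $\xi_k\in\mathbb C^n$ be a zero-mean stationary process with absolutely continuous spectrum and density $\Phi$. As in [1], $z$ represents the unit delay. Thus a row polynomial $p=\sum p_kz^k$ satisfies
$$\mathbb E\Big|\sum p_k\xi_{-k}\Big|^2=\int p\,\Phi\,p^*.$$
Let $\Omega^{\rm f}_N$ be the error covariance of the best linear estimate of $\xi_0$ from $\xi_{-1},\dots,\xi_{-N}$. Define $\Omega^{\rm b}_N$ likewise from $\xi_1,\dots,\xi_N$. These matrices decrease to limits $\Omega^{\rm f}$ and $\Omega^{\rm b}$. Reversing time replaces $\Phi(z)$ by $\Phi(1/z)$.

The process is *backward deterministic* if $\Omega^{\rm b}=0$. It is *regular of rank* $m\geq 1$ if $\Phi=GG^*$ for some $G\in H_2^{n\times m}$ of rank $m$ a.e. The next statement is classical in substance (cf. [5]–[7]). A short proof is included in the Appendix.

**Proposition 1.** *For a regular process, the rank of $\Omega^{\rm b}$ is the dimension over $\mathcal N^-$ of*
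$$\{v\in(\mathcal N^-)^n:\ v(z)\in\operatorname{ran}\Phi(z)\ \text{a.e.}\}.$$

For $G=(g,h)^T$ with $g,h\ne0$, this space is nonzero exactly when $f=g/h$ lies in $\mathcal N^-$. That happens exactly when the unimodular function $f/\bar f$ lies in $\mathcal N^+$, that is, when (1) fails.

We count the constant $-\infty$ as subharmonic. The following facts are standard; see [16, Theorem 4.1.9] and [17, Chapters 2, 3 and Section 5.4].

- **(S1)** A sequence of subharmonic functions $u_N$ on a domain, locally uniformly bounded above, has a subsequence converging a.e. to a subharmonic function $u$. It can be chosen so that $\limsup_N\max_Xu_N\le\max_Xu$ for every compact $X$.
- **(S2)** An inequality between subharmonic functions that holds a.e. holds everywhere.
- **(S3)** For subharmonic functions that are bounded above, isolated singularities are removable, and finitely many boundary points may be ignored in the maximum principle. Such a function on $\mathbb C$ is constant.
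- **(S4)** Let finitely many subharmonic functions be finite at $0$, and let $\eta>0$. There are arbitrarily small circles about $0$ on which each function differs from its value at $0$ by less than $\eta$.

## III. Backward deterministic processes with a prescribed error

Take $G=(g,1)^T$, so that the second component of $\xi$ is the driving noise $w_k$. The window $\xi_1,\dots,\xi_N$ reveals $w_1,\dots,w_N$. It also reveals the combinations of $w_0,w_{-1},\dots$ whose coefficients are those of $U^*g,\dots,U^{*N}g$. Hence $\Omega_N^{\rm b}$ is the Gram matrix of the residuals of $g$ and $1$ after projection in $H_2$ onto the span of these $N$ functions. It depends continuously on $g$ wherever they are linearly independent.

Let $\alpha_1,\alpha_2,\dots$ be distinct numbers in $(0,1)$, and put
$$g_N=\sum_{k\le N}\frac{c_k}{1-\alpha_kz},\qquad c_k>0.$$
By the Vandermonde determinant, $U^*g_N,\dots,U^{*N}g_N$ span the same space as the kernels $1/(1-\alpha_kz)$, $k\le N$. This space contains $g_N$. Its distance from $1$ is $\alpha_1\cdots\alpha_N$, the modulus at $0$ of the corresponding Blaschke product. So $g_N$ gives $\Omega_N^{\rm b}=\operatorname{diag}(0,\alpha_1^2\cdots\alpha_N^2)$.

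Choose the $c_k$ successively so small that $g=\lim g_N$ exists in $H_2$ and lies sufficiently close to each $g_N$. Then
$$\tfrac12\,\alpha_1^2\cdots\alpha_N^2\le\|\Omega_N^{\rm b}\|\le2\,\alpha_1^2\cdots\alpha_N^2\qquad\text{for all }N.$$
The process is backward deterministic whenever $\prod\alpha_k=0$. Its error may tend to zero arbitrarily slowly, and $\|\Omega_N^{\rm b}\|^{1/N}$ need not converge. A theorem on rates therefore needs an assumption beyond (1).

## IV. Processes with a branching range

The non-reversible example of [1, Section IV] has $G=(g,1)^T$ with
$$g(z)=\sum_{k\ge0}\frac{z^k}{k+1}=-\frac{\log(1-z)}{z}.\tag{2}$$
The range of $\Phi$ is the line spanned by $G$. Continued into $\mathbb D$, this line is single-valued. Continued outside $\mathbb D$, it gives the distinct lines spanned by $(g+2\pi ij/z,\,1)^T$, $j\in\mathbb Z$. This difference accounts for the time-arrow, and it suggests the following class.

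**Definition 2.** The density $\Phi$ has *continuable range* if there is a finite set $E$ in the Riemann sphere, with complement $Y$, such that the following holds. For each arc $I$ of $\mathbb T\setminus E$ there is a matrix $F_I$, meromorphic near $I$, with
$$\operatorname{ran}\Phi(z)=\operatorname{ran}F_I(z)\quad\text{for a.e. }z\in I,$$
whose entries continue meromorphically along every path in $Y$.

We enlarge $E$ so that it contains $0$, $\infty$ and a point of $\mathbb T$. The rank may differ from arc to arc. The nonzero eigenvalues of $\Phi$ need only be integrable.

For $x\in Y$, let $K_x$ be the field of germs generated over $\mathbb Q$ by all continuations to $x$ of the entries of the $F_I$. It is countable. Put $V_x=K_x^n$. Over a disc in $Y$, continuation identifies these objects, and we write simply $K$ and $V$. Near $I$, let $V_I\subset V$ be the span of the columns of $F_I$. We use the following terms.

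- A *branch* is a subspace of $V_x$ obtained by continuing some $V_I$ along a path in $Y$. The range is *nondegenerate* if the branches span $V_x$.
- The *forward core* at $x\in\mathbb D\setminus E$ is the intersection of the branches obtained along paths that start on $\mathbb T$ and afterwards stay in $\mathbb D\setminus E$. Its dimension $r^{\rm f}$ does not depend on $x$. The *backward core* and its dimension $r^{\rm b}$ are defined in the same way in $|x|>1$.
- A point of $E$ is *tame* if every element of $K$ that is single-valued in a punctured neighborhood of the point is meromorphic at the point.
- The range is *Fuchsian* if, near each point of $E$, every continuation of every entry of the $F_I$ is a finite sum of terms $y^\alpha(\log y)^j\varphi(y)$. Here $y$ is the local coordinate, $\alpha\in\mathbb C$, $j\geq0$ is an integer, and $\varphi$ is meromorphic at $0$.

Algebraic functions give Fuchsian ranges, and so do solutions of linear differential equations with rational coefficients and only regular singular points. For a Fuchsian range every point of $E$ is tame (Appendix D). The range in (2) is Fuchsian and nondegenerate, with $r^{\rm f}=1$ and $r^{\rm b}=0$.

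## V. Characterization of the error exponents in arbitrary rank

A long prediction filter grows at different exponential rates on different vectors of $V$. We record these rates by an additive ultrametric norm, in the spirit of [18].

A *gauge* on $V=K^n$ is a function $u:V\to[-\infty,\infty)$ such that
$$u(0)=-\infty,\qquad u(cv)=u(v)\ \ (0\ne c\in K),\qquad u(v+v')\le\max\{u(v),u(v')\}.$$
Its sublevel sets form a flag of subspaces. A basis $v_1,\dots,v_n$ adapted to this flag *splits* $u$, meaning that
$$u\Big(\sum c_iv_i\Big)=\max_{c_i\ne0}u(v_i).$$
Any two flags have a common adapted basis, so any two gauges have a common splitting basis. The values of $u$ on a splitting basis, in increasing order, are its *levels*
$$\lambda_k(u)=\min_{\dim W=k}\ \max_{v\in W}u(v).\tag{3}$$

A family of gauges $u_x$ on $V_x$ is a *subharmonic gauge* if, locally, $x\mapsto u_x(v)$ is subharmonic for every $v$. The same definitions apply to rows. For a gauge $a$ on rows and a gauge $u$ on columns, put
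$$\langle a,u\rangle=\max_{\ell\ne0}\ \min_{v:\ \ell v\ne0}\big(a(\ell)+u(v)\big).$$
The following lemma supplies the maximum principle on which the main theorem rests.

**Lemma 3.** *If $K$ is countable and $a,u$ are subharmonic gauges over a disc, then $x\mapsto\langle a_x,u_x\rangle$ is subharmonic.*

*Proof.* See Appendix B. ∎

**Definition 4.** For $0<t<\infty$, let $\mathcal U_t$ be the set of subharmonic gauges on $Y$ such that, for $v\ne0$,
$$\log^+|x|\le u_x(v)\le\log^+|x|+t,$$
$$u_x(v)=0\quad\text{whenever }x\in I\text{ and }v\in V_I .$$
Let $\mathcal U_\infty$ be the union of these sets. For $0<t\le\infty$, the *Green gauge* and its levels are
$$\Gamma_x(v)=\sup_{u\in\mathcal U_t}u_x(v),\qquad\gamma_k(x)=\lambda_k(\Gamma_x).$$

The parameter $t$ represents measurement noise. Let $\Omega^{\rm f}_{N,t}$ and $\Omega^{\rm b}_{N,t}$ be the error covariances with window $N$ for the density
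$$\Phi_N=\Phi+e^{-2tN}\mathbf 1 .$$
The value $t=\infty$ gives the original process. We can now state the main result.

**Theorem 5.** *Let $\Phi$ have continuable range, and let $0<t\le\infty$. If $t=\infty$, assume that the range is nondegenerate. Then the limits*
$$\gamma_k^{\rm f}=\lim_{x\to0}\gamma_k(x),\qquad\gamma_k^{\rm b}=\lim_{x\to\infty}\big(\gamma_k(x)-\log|x|\big)$$
*exist in $[0,\infty)$, and the following hold.*

*(i) In both time-directions,*
$$\lim_{N\to\infty}\frac1N\log\det\Omega_{N,t}=-2\sum_k\gamma_k^{\rm f}=-2\sum_k\gamma_k^{\rm b}.$$

*(ii) If $\infty$ is tame, there is a basis $\beta_1,\dots,\beta_n$ of $\mathbb C^n$ such that*
$$e^{-o(N)}\sum_ke^{-2N\gamma_k^{\rm b}}\beta_k\beta_k^*\ \le\ \Omega^{\rm b}_{N,t}\ \le\ e^{o(N)}\sum_ke^{-2N\gamma_k^{\rm b}}\beta_k\beta_k^* .$$
*In particular, the $k$th largest eigenvalue of $\Omega^{\rm b}_{N,t}$ is $e^{-2N\gamma_k^{\rm b}+o(N)}$. If $0$ is tame, the corresponding statement holds for $\Omega^{\rm f}_{N,t}$ and the $\gamma_k^{\rm f}$.*

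*(iii) Exactly $r^{\rm b}$ of the $\gamma_k^{\rm b}$ vanish, and exactly $r^{\rm f}$ of the $\gamma_k^{\rm f}$ vanish.*

*Proof.* See Appendix C. ∎

The exponents thus depend on $\Phi$ only through its range. Suppose that $n=1$, $t=\infty$, and $\Phi$ is positive a.e. on a finite union $X$ of closed arcs and zero elsewhere. Then $\Gamma$ is the Green function of the complement of $X$, and we recover the scalar law $\Omega_N^{1/N}\to\operatorname{cap}(X)^2$ of [8], [9].

For Fuchsian ranges, the characterization in [1] takes the following stronger form. Nondegeneracy is not needed here.

**Corollary 6.** *Let $\xi$ be a regular process of any rank with Fuchsian range. Then $\operatorname{rank}\Omega^{\rm b}=r^{\rm b}$, and the $n-r^{\rm b}$ smallest eigenvalues of $\Omega_N^{\rm b}$ tend to zero at least exponentially. In particular, the following are equivalent:*

*(a) $\xi$ is backward deterministic;*

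*(b) the backward core is $\{0\}$;*

*(c) $\|\Omega_N^{\rm b}\|\le Ce^{-cN}$ for some $C,c>0$ and all $N$.*

*Proof.* See Appendix D. ∎

When the rank is one and branching occurs only at $1$ and $\infty$, the Green gauge can be written down. The rates then depend only on the dimension.

**Corollary 7.** *Let $n\geq2$. Suppose that the range of $\Phi$ is Fuchsian and nondegenerate, and is spanned on $\mathbb T\setminus\{1\}$ by one column $F$ that continues meromorphically along every path in $\mathbb C\setminus\{1\}$. Then the $N$th root of every eigenvalue of $\Omega_N^{\rm b}$ tends to*
$$\binom{2n-1}{n}^{-2}.$$
*The $N$th roots of the eigenvalues of $\Omega_N^{\rm f}$ tend to $1,|\omega_1|^{2n},\dots,|\omega_{n-1}|^{2n}$, where the $\omega_i$ are the zeros of*
$$\sum_{j=0}^{n-1}\binom{2n-1}{j}\omega^j .$$

*Proof.* See Appendix E. ∎

For the process (2) we have $n=2$ and $\omega_1=-1/3$. Both backward eigenvalues are therefore $9^{-N+o(N)}$. The smaller forward eigenvalue is $81^{-N+o(N)}$. The larger tends to $2$, since all entries of $\Omega^{\rm f}$ equal $1$ [1].

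The corollary also covers the rank-one processes with filters
$$G_j(z)=R_j(z)(1-z)^{-d_j},\qquad j=1,\dots,n,$$
where the $R_j$ are nonzero rational functions without poles in $\overline{\mathbb D}$ and the $d_j<1/2$ are distinct modulo one. Nondegeneracy follows from the Vandermonde determinant in the numbers $e^{-2\pi id_j}$. The backward rates for $n=2,3,4$ are $1/9$, $1/100$ and $1/1225$.

## VI. Concluding remarks

Part (i) of Theorem 5 is a finite-window counterpart of the Wiener–Masani formula, and like that formula it does not distinguish the two time-directions. The time-arrow appears in the way the total exponent is shared among the eigenvalues. In example (2) the determinant is $81^{-N+o(N)}$ in both directions. Forward, one eigenvalue accounts for all of this decay. Backward, the two share it equally, and a window of length $(1+o(1))\log(1/\varepsilon)/\log9$ is necessary and sufficient for mean-square error $\varepsilon$.

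We have determined only the exponential order of the errors. The factors $e^{o(N)}$ also depend on the nonzero eigenvalues of $\Phi$. For a degenerate range without noise, the case $t<\infty$ gives upper bounds on the error, but we do not claim exact rates.

## Appendix

### A. Proof of Proposition 1

Let $\sigma$ be the smallest positive eigenvalue of $\Phi=GG^*$. Then $\sigma\geq\det(G^*G)/(\operatorname{tr}\Phi)^{m-1}$, and $\det(G^*G)$ dominates the squared modulus of a nonzero minor of $G$. Hence $\log\sigma$ is integrable. We use only this property, which survives time reversal. It therefore suffices to prove that $\operatorname{rank}\Omega^{\rm f}=\dim S$, where $S$ is the space in the statement with $\mathcal N^+$ in place of $\mathcal N^-$.

Put $M=H_1^n\cap\Phi^{1/2}L_2^n\subset S$. For a constant row $c$, the number $c\,\Omega^{\rm f}c^*$ is the squared $L_2$ distance from $c\,\Phi^{1/2}$ to the span of the rows of $z^k\Phi^{1/2}$, $k\geq1$. A column $\phi\in L_2^n$ annihilates that span exactly when $\Phi^{1/2}\phi\in M$. So the distance vanishes exactly when $cv(0)=0$ for all $v\in M$. Thus
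$$\operatorname{ran}\Omega^{\rm f}=\{v(0):v\in M\}.$$
Vectors with independent values at $0$ are independent over $\mathcal N^+$. Hence $\operatorname{rank}\Omega^{\rm f}\le\dim S$.

Conversely, take a basis of $S$, clear denominators, and multiply by the outer function of modulus $\min(1,\sigma^{1/2})$. This gives a basis $v_1,\dots,v_r$ lying in $M$. If a nontrivial constant combination $\sum c_iv_i$ vanishes at $0$, replace one $v_i$ with $c_i\neq0$ by $z^{-1}\sum c_iv_i\in M$. This lowers the order of the zero of $v_1\wedge\dots\wedge v_r$ at $0$. After finitely many steps the $v_i(0)$ are independent. ∎

### B. Proof of Lemma 3

Let $\mathbf v=(v_i)$ be a basis of $V$, with dual rows $v_i'$. We claim that
$$\langle a,u\rangle\le\max_i\big(a(v_i')+u(v_i)\big),\quad\text{with equality if $\mathbf v$ splits }u.\tag{4}$$
Given $\ell=\sum c_iv_i'\ne0$, some $i$ has $c_i=\ell v_i\neq0$ and $a(\ell)\le a(v_i')$. This proves the inequality. If $\mathbf v$ splits $u$, then $v_i'v\ne0$ implies $u(v)\geq u(v_i)$. Taking $\ell=v_i'$ gives equality.

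Write $\delta(x)=\langle a_x,u_x\rangle$, and let $\varphi_{\mathbf v}(x)$ be the right side of (4). Then $\delta=\min_{\mathbf v}\varphi_{\mathbf v}$ is the minimum of countably many subharmonic functions. Moreover, for any two points $x,y$, one basis attains the minimum at both, namely a common splitting basis of $u_x$ and $u_y$.

Suppose first that, for some $s$, the functions $u_x(v)+s|x|^2$ and $a_x(\ell)+s|x|^2$ are finite and convex for all $v,\ell\ne0$. Then each $\varphi_{\mathbf v}+2s|x|^2$ is convex. On any segment, $\delta+2s|x|^2$ has a convex majorant that agrees with it at both ends. It is therefore convex.

By Alexandrov's theorem [19, Sections 6.3–6.4], a convex function has a second-order expansion a.e. Its distributional Hessian is a nonnegative matrix measure, whose absolutely continuous part is given by that expansion. In particular, the singular part of $\Delta\delta$ is nonnegative.

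The countably many sets $\{\delta=\varphi_{\mathbf v}\}$ cover the disc. At a density point of such a set where both functions have second-order expansions, the expansions coincide. Since $\varphi_{\mathbf v}$ is subharmonic, the absolutely continuous part of $\Delta\delta$ is also nonnegative. So $\delta$ is subharmonic.

Next suppose that $|u|,|a|\le M$ on nonzero vectors over a disc $D$. Define
$$u^s_x(v)=\sup_{y\in D}\big(u_y(v)-s|x-y|^2\big),$$
and define $a^s$ likewise. These are gauges, and they satisfy the convexity assumption above. In particular they are continuous in $x$.

Only points with $|x-y|\le\sqrt{2M/s}$ matter in the supremum. On a smaller disc, and for large $s$, the function $u^s_x(v)$ is thus a continuous supremum of the subharmonic functions $u_{x+h}(v)-s|h|^2$. Hence $u^s$ and $a^s$ are subharmonic gauges there, and $\langle a^s,u^s\rangle$ is subharmonic.

As $s\to\infty$, upper semicontinuity gives $u^s\downarrow u$ and $a^s\downarrow a$. Interchanging the infima over $s$ and $\mathbf v$ gives $\langle a^s,u^s\rangle\downarrow\delta$. So $\delta$ is subharmonic.

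In general, a subharmonic gauge is locally bounded above, by its maximum on a basis. Replace $u,a$ by $\max(u,-M),\max(a,-M)$ on nonzero vectors, and let $M\to\infty$ in the same way. ∎

### C. Proof of main theorem (Theorem 5)

The map $u_x\mapsto u_{1/x}+\log|x|$ carries $\mathcal U_t$ onto the corresponding class for $\Phi(1/z)$. It therefore suffices to treat the forward direction. We use four lemmas.

No nonzero row polynomial $p$ has $\int p\,\Phi_Np^*=0$. This is clear for $t<\infty$. For $t=\infty$, such a $p$ would annihilate every $F_I$, hence every branch, contrary to nondegeneracy. So $\Omega^{\rm f}_{N,t}>0$. The normalized prediction-error filter is then a matrix polynomial $P_N$ of degree at most $N$ with
$$P_N(0)=(\Omega^{\rm f}_{N,t})^{-1/2},\qquad\int P_N\Phi_NP_N^*=\mathbf 1,\qquad\int z^k\Phi_NP_N^*=0\quad(1\le k\le N).\tag{5}$$
For $x\notin\mathbb T$, put
$$A_N(x)=\int\frac{\Phi_N(z)P_N(z)^*}{1-x\bar z}.$$

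**Lemma 8.** *There is a constant $C$, independent of $N$, such that*
$$\|A_N(x)\|\le C\,\frac{\min(1,|x|^{-N})}{\big|1-|x|\big|}.$$
*In $\mathbb D$, the matrix $P_NA_N$ is invertible and $\|(P_NA_N)^{-1}\|\le2$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality, $\Phi_NP_N^*$ is bounded in $L_1$. This gives the bound in $\mathbb D$. For $|x|>1$ the kernel is $-\sum_{k\geq1}(z/x)^k$, and its first $N$ terms contribute nothing.

On $\mathbb T$, the function $(P_N(z)-P_N(x))/(1-x\bar z)$ is a combination of $z,\dots,z^N$. Hence (5) gives
$$P_N(x)A_N(x)=\int\frac{P_N\Phi_NP_N^*}{1-x\bar z}.$$
For $|x|<1$ the kernel has real part at least $1/2$. So the Hermitian part of $P_NA_N$ is at least $\frac12\mathbf 1$. ∎

We pass to limits as follows. Let $Q_N$ be holomorphic matrices on an open subset of $Y$. Let $L_N\to\infty$, with $L_N^{-1}\log\|Q_N\|$ locally uniformly bounded above. On a relatively compact disc, the poles of $v\in V$ can be removed by a polynomial factor, which does not affect a.e. limits of $L_N^{-1}\log|Q_Nv|$.

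Apply (S1) diagonally to a countable base of discs and the countably many $v$. Along a subsequence, we obtain subharmonic functions with
$$L_N^{-1}\log|Q_N(x)v(x)|\to q_x(v)\quad\text{a.e.}$$
The gauge axioms hold a.e., and hence everywhere by (S2). We call $q$ a *limit gauge*. On each compact set $X$ where $v$ is single-valued and has no pole,
$$\limsup_N\ L_N^{-1}\log\max_X|Q_Nv|\le\max_Xq(v).\tag{6}$$
The same construction applies to the rows $\ell Q_N$.

**Lemma 9.** *Let $M_N=\max_{\mathbb T}\|P_N\|$.*

*(1) Every limit gauge $q$ of $P_N$ with $L_N\geq N$ satisfies $q_x\le0$ on $V_I$ for $x\in I$.*

*(2) The number $\limsup N^{-1}\log M_N$ is at most $t$, and it is less than $+\infty$ also when $t=\infty$.*

*Proof.* (1) Take $x_0\in I$ and $v\in V_I$, and remove the poles of $v$ on a small closed disc $\overline D$ about $x_0$. By (5),
$$\sum_NN^{-2}\int\|P_N\Phi^{1/2}\|^2<\infty .$$
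Since $v(z)\in\operatorname{ran}\Phi(z)^{1/2}$ a.e., it follows that $\limsup L_N^{-1}\log|P_Nv|\le0$ a.e. on $D\cap\mathbb T$.

Apply harmonic majorization and Fatou's lemma in the two components of $D\setminus\mathbb T$. They show that $q(v)$ is bounded a.e. by a constant times the harmonic measure of $\partial D$ in the respective component. This harmonic measure tends to $0$ at $x_0$. The sub-mean inequality gives $q_{x_0}(v)\le0$.

(2) If $t<\infty$, then $\int P_NP_N^*\le e^{2tN}\mathbf 1$, so $M_N\le(N+1)e^{tN}$. In all cases the maximum principle gives
$$\|P_N(x)\|\le M_N\max(1,|x|)^N.\tag{7}$$

Let $t=\infty$, and suppose that $L_N=\log M_N$ satisfies $L_N/N\to\infty$ along a subsequence. By (7), a subsequential limit of $L_N^{-1}\log\|P_N\|$ is subharmonic on $\mathbb C$ and at most $1$. It is constant by (S3), and it equals $1$ by (S1) with $X=\mathbb T$. A limit gauge $q$ along this subsequence therefore has $\max_Vq_x=1$ for every $x\in Y$.

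By part (1) and the strong maximum principle, applied along chains of discs, $q<1$ on every branch. The branches span $V$, so $\max_Vq_x<1$. This is a contradiction. ∎

From now on $L_N=N$. Every subsequence has a further subsequence along which $P_N$ has a limit gauge $q$ on columns over $Y$, and $A_N$ has a limit gauge $a$ on rows over $Y\setminus\mathbb T$. Fix such a subsequence, and put
$$e_x(v)=\max\{q_x(v),\log^+|x|\}\qquad(v\neq0).$$
By Lemma 9 and (7), $e\in\mathcal U_t$. By Lemma 8,
$$a_x\le-\log^+|x|.\tag{8}$$
In $\mathbb D$, the identity $A_N(P_NA_N)^{-1}P_N=\mathbf 1$ gives $|\ell v|\le2|\ell A_N|\,|P_Nv|$. Hence, by (S2),
$$a_x(\ell)+e_x(v)\geq0\qquad(\ell v\ne0,\ x\in\mathbb D\setminus E).\tag{9}$$

**Lemma 10.** *On $\mathbb D\setminus E$ we have $e=\Gamma$ and $\langle a,e\rangle\le0$. Also, $a(\ell)<0$ for every row $\ell$ obtained by continuing an element of $V_I^\perp$ from $I$ into $\mathbb D\setminus E$.*

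*Proof.* Let $u\in\mathcal U_\tau$, where $0<\tau\le t$ and $\tau$ is finite. Fix $0<\theta<1$ and $\varepsilon>0$. By Lemma 3, $\delta=\langle a,\theta u\rangle$ is subharmonic on $Y\setminus\mathbb T$. By (8),
$$\delta(x)\le\tau-(1-\theta)\log^+|x|.\tag{10}$$
We show that $\max(\delta,\varepsilon)$ extends subharmonically across each $x_0\in I$.

By upper semicontinuity, there is a small disc $D$ about $x_0$ over which $\theta u\le\tau+\varepsilon$ on $V$ and $\theta u\le\varepsilon$ on $V_I$. Define a gauge $a^0$ on nonzero rows by
$$a^0(\ell)=-\tau\ \text{ if }\ell\in V_I^\perp,\qquad a^0(\ell)=0\ \text{ otherwise.}$$
If $\ell\notin V_I^\perp$, some $v\in V_I$ has $\ell v\ne0$. It follows that $\langle a^0,\theta u\rangle\le\varepsilon$ on $D$.

We claim that $\max(a,a^0)$ extends from $D\setminus\mathbb T$ to a subharmonic gauge $\hat a$ on $D$. For $\ell\notin V_I^\perp$ its value is identically $0$. Let $0\neq\ell\in V_I^\perp$, with its poles on $\overline D$ removed. Let $A_N^0$ be defined like $A_N$, with $\Phi$ in place of $\Phi_N$. Then $A_N^0=A_N$ if $t=\infty$, and otherwise (5) gives
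$$\|A_N(x)-A_N^0(x)\|\le\frac{Ce^{-tN}}{|1-|x||}.$$
Since $\ell\Phi=0$ a.e. on $J=D\cap\mathbb T$, the contribution of $J$ to $\ell(x)A_N^0(x)$ is
$$\int_J\frac{z\,(\ell(x)-\ell(z))}{z-x}\,\Phi(z)P_N(z)^*.$$
So $\ell A_N^0$ extends holomorphically to $D$, with local bounds independent of $N$.

Take a subsequential limit of $\max\{N^{-1}\log|\ell A_N^0|,-\tau\}$. It is subharmonic on $D$. Because $\tau\le t$, it equals $\max\{a(\ell),-\tau\}$ off $\mathbb T$. The gauge axioms extend to $J$ by (S2), which proves the claim.

The pairing commutes with maxima in its first argument. Therefore
$$\max(\delta,\varepsilon)=\max\{\langle\hat a,\theta u\rangle,\varepsilon\}\quad\text{on }D\setminus\mathbb T,$$
and the right side is subharmonic on $D$ by Lemma 3. These local extensions agree by (S2).

By (10) and (S3), $\max(\delta,\varepsilon)$ is constant, and it equals $\varepsilon$ near $\infty$. Letting $\varepsilon\to0$ and $\theta\to1$, we obtain
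$$\langle a,u\rangle\le0\ \text{ on }\mathbb D\setminus E,\qquad\text{for every }u\in\mathcal U_t.$$
This applies in particular to $u=e$.

Now let $x\in\mathbb D\setminus E$, and let $(v_i)$ split $u_x$. By (4), $a_x(v_i')\le-u_x(v_i)$. For $v\ne0$, choose $i$ with $v_i'v\ne0$ and $u_x(v)=u_x(v_i)$. Then (9) gives
$$e_x(v)\geq-a_x(v_i')\geq u_x(v).$$
Since $e\in\mathcal U_t$, it follows that $e=\Gamma$ on $\mathbb D\setminus E$.

Finally, let $\ell\in V_I^\perp$. The function $\hat a(\ell)$ is at most $0$ on $D$, and it is negative for $|x|>1$ by (8). By the strong maximum principle it is negative on all of $D$. So $a(\ell)<0$ on $D\cap\mathbb D$. The same principle carries this inequality along every path in $\mathbb D\setminus E$. ∎

We need one more local observation. Let $v_1,\dots,v_n$ be a basis of $V$ that is meromorphic near a point $x_0\in\mathbb D$, where $x_0$ may belong to $E$. Multiply the $v_k$ by a power of $x-x_0$ to make them holomorphic. If one of them is, at $x_0$, a constant combination of its predecessors, subtract that combination and divide by $x-x_0$. Each such step lowers the order of the zero of the determinant.

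We end with holomorphic columns whose values $\beta_1,\dots,\beta_n$ at $x_0$ form a basis of $\mathbb C^n$. The $k$th column is a meromorphic combination of $v_1,\dots,v_k$. Applying (6) on small circles about $x_0$, and then the maximum principle, gives
$$\limsup_N\frac1N\log|P_N(x_0)\beta_k|\le\limsup_{x\to x_0}\ \max_{i\le k}e_x(v_i).\tag{11}$$

**Lemma 11.** *For $1\le j\le n$, the function $\pi_j=\gamma_{n-j+1}+\dots+\gamma_n$ extends from $\mathbb D\setminus E$ to a bounded subharmonic function on $\mathbb D$. The function $\pi_n$ is harmonic, and $N^{-1}\log|\det P_N|\to\pi_n$ throughout $\mathbb D$.*

*Proof.* Let $x_0\in\mathbb D\setminus E$. Choose a basis splitting $e_{x_0}$, with $e_{x_0}(v_k)=\gamma_k(x_0)$, and form
$$T_N=P_N(x_0)\,(\beta_1,\dots,\beta_n)\operatorname{diag}\big(e^{-N\gamma_k(x_0)}\big).\tag{12}$$
By (11) and upper semicontinuity, $\|T_N\|\le e^{o(N)}$.

Apply Hadamard's inequality to the rows $v_k'A_N$, and use (6) on small circles about $x_0$ together with the maximum principle. With (4) and Lemma 10, this gives
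$$\limsup_N\frac1N\log|\det A_N(x_0)|\le\sum_ka_{x_0}(v_k')\le-\sum_k\gamma_k(x_0).$$
By Lemma 8, $|\det P_N\det A_N|\geq2^{-n}$. Hence $|\det T_N|\geq e^{-o(N)}$, and Cramer's rule gives $\|T_N^{-1}\|\le e^{o(N)}$.

The singular values of $P_N(x_0)$ are therefore $e^{N\gamma_k(x_0)+o(N)}$. Consequently
$$N^{-1}\log\|\wedge^jP_N\|\to\pi_j\quad\text{pointwise on }\mathbb D\setminus E.$$
The functions on the left are subharmonic and uniformly bounded above in $\mathbb D$. By Fatou's lemma, $\pi_j$ satisfies the sub-mean inequality. It is upper semicontinuous by (3), and bounded because $e\in\mathcal U_t$. So it extends to $\mathbb D$ by (S3).

For $j=n$, the functions on the left are harmonic in $\mathbb D$ by Lemma 8. Harnack's inequality then gives locally uniform convergence in $\mathbb D$. ∎

*Proof of Theorem 5.* Define $\gamma_k(0)=\pi_{n-k+1}(0)-\pi_{n-k}(0)$, where $\pi_0=0$. By (S4), for each $\eta>0$ there are arbitrarily small circles about $0$ on which $|\gamma_k-\gamma_k(0)|<\eta$ for all $k$. In particular, $0\le\gamma_1(0)\le\dots\le\gamma_n(0)$.

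Call $k$ a *break* if $k=n$ or $\gamma_k(0)<\gamma_{k+1}(0)$. Take $\eta$ smaller than half of every positive gap, and take such a circle whose closed disc meets $E$ only at $0$. For a break $k$ and $x$ on this circle, the space
$$W_k=\{v:e_x(v)<\gamma_k(0)+\eta\}$$
has dimension $k$. By upper semicontinuity and equality of dimensions, it is locally constant along the circle. It therefore continues to a single-valued family of subspaces over the punctured disc.

The function $\max_{W_k}e$ is bounded and subharmonic there. So it is less than $\gamma_k(0)+\eta$ inside the circle. Comparing dimensions again shows that a smaller $\eta$ and a smaller circle produce the same $W_k$. Hence
$$\limsup_{x\to0}\ \max_{W_k}e_x\le\gamma_k(0).\tag{13}$$
By (3), it follows that $\limsup_{x\to0}\gamma_i(x)\le\gamma_i(0)$ for every $i$. The sum $\pi_n$ is continuous, so each $\gamma_i(x)$ converges. Thus $\gamma_i^{\rm f}$ exists and equals $\gamma_i(0)$.

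*(i)* By (5) and Lemma 11,
$$N^{-1}\log\det\Omega^{\rm f}_{N,t}\to-2\pi_n(0)=-2\sum_k\gamma_k^{\rm f}.$$
The limit depends only on $\Gamma$, so the full sequence converges. By the Schur complement formula, $\det\Omega^{\rm f}_{N,t}$ and $\det\Omega^{\rm b}_{N,t}$ are the same ratio of consecutive block Toeplitz determinants. Hence the forward and backward sums agree.

*(ii)* The reduced echelon basis of $W_k$ is unique, so its entries are single-valued near $0$. If $0$ is tame, they are meromorphic at $0$. The $W_k$ are nested. We can therefore choose a basis of $V$, meromorphic at $0$, whose first $k$ vectors span $W_k$ for each break $k$.

Form $\beta_1,\dots,\beta_n$ and the matrix (12) with $x_0=0$. By (11) and (13), $\|T_N\|\le e^{o(N)}$. By Lemma 11, $|\det T_N|=e^{o(N)}$. Hence $\|T_N^{-1}\|\le e^{o(N)}$. Since
$$T_NT_N^*=(\Omega^{\rm f}_{N,t})^{-1/2}\Big(\sum_ke^{-2N\gamma_k^{\rm f}}\beta_k\beta_k^*\Big)(\Omega^{\rm f}_{N,t})^{-1/2},$$
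the two-sided estimate follows along our subsequence. The $\beta_k$ were constructed from $\Gamma$ alone, so it holds along the full sequence.

*(iii)* Let $\mathcal C$ be the forward core and $r=r^{\rm f}$. The core is preserved by continuation in $\mathbb D\setminus E$, and near $I$ it lies in $V_I$. If $r>0$, then $\max_{\mathcal C}e$ is bounded and subharmonic on $\mathbb D\setminus E$, with upper limit at most $0$ on $\mathbb T\setminus E$. By (S3) it is at most $0$. So $\gamma_1^{\rm f}=\dots=\gamma_r^{\rm f}=0$.

If $r<n$, put $\mu=\max_{\mathcal C^\perp}a$. The space $\mathcal C^\perp$ is spanned by rows of the kind described in Lemma 10, so $\mu<0$ on $\mathbb D\setminus E$. Its subharmonic extension has $\mu(0)<0$ by the strong maximum principle.

Every subspace of dimension $r+1$ contains a vector $v\notin\mathcal C$. Some $\ell\in\mathcal C^\perp$ has $\ell v\neq0$, so (9) gives $e(v)\geq-\mu$. Thus $\gamma_{r+1}\geq-\mu$, and $\gamma^{\rm f}_{r+1}\geq-\mu(0)>0$. ∎

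### D. Proof of Corollary 6

We first check that a Fuchsian range is tame at every point of $E$. Consider the functions $y^\alpha(\log y)^j$ with $0\le\operatorname{Re}\alpha<1$ and $j\geq0$. Each is a generalized eigenvector of the monodromy, of order exactly $j+1$, for the eigenvalue $e^{2\pi i\alpha}$. They are therefore linearly independent over the single-valued meromorphic functions in a punctured disc.

An element $f\in K$ is a quotient $S_2/S_1$ of combinations of these functions, with coefficients meromorphic at $0$. If $f$ is single-valued, comparing coefficients in $fS_1=S_2$ shows that $f$ is meromorphic at $0$.

Since $\Phi\le\Phi_N$, we have $\Omega^{\rm b}\le\Omega_N^{\rm b}\le\Omega^{\rm b}_{N,1}$. By Theorem 5 with $t=1$, the $n-r^{\rm b}$ smallest eigenvalues of $\Omega_N^{\rm b}$ decay at least exponentially. In particular, $\operatorname{rank}\Omega^{\rm b}\le r^{\rm b}$.

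For the opposite inequality, take the reduced echelon basis of the backward core. Its boundary values lie in $\operatorname{ran}\Phi$ a.e. By Proposition 1, it suffices to show that its entries belong to $\mathcal N^-$.

After the substitution $x\mapsto1/x$, each entry $f$ is single-valued in $\mathbb D$ outside a finite set, and by tameness it is meromorphic in $\mathbb D$. By the theorems of Nevanlinna and Ahlfors–Shimizu [20], $f\in\mathcal N^+$ provided that
$$\iint_{\mathbb D}(1-|x|)\,\frac{|f'|^2}{(1+|f|^2)^2}\,dA<\infty.\tag{14}$$

Let $x_0\in\mathbb T$, and let $D$ be a small disc about $x_0$. Multiply the numerator and denominator of $f$ by a high power of $x-x_0$. The Fuchsian condition then gives $f=f_1/f_2$, with $f_1,f_2$ bounded and holomorphic in $D\cap\mathbb D$.

The subharmonic function $\log(|f_1|^2+|f_2|^2)$ is bounded above, so the Green potential of its Laplacian in $D\cap\mathbb D$ is not identically infinite. That Laplacian is at least $4|f'|^2/(1+|f|^2)^2$. Near $x_0$, the Green function is at least a constant times $1-|x|$. So the integral in (14) converges near $x_0$, and compactness of $\mathbb T$ proves (14).

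Thus $\operatorname{rank}\Omega^{\rm b}=r^{\rm b}$, which gives (a)⇔(b). The decay proved above gives (b)⇒(c), and (c)⇒(a) is immediate. ∎

### E. Proof of Corollary 7

Take $t=\infty$ and $E=\{0,1,\infty\}$. Write $1-x=e^y$. Then $F$ is a meromorphic function of $y\in\mathbb C$, and on $I=\mathbb T\setminus\{1\}$ the range corresponds to $|\operatorname{Im}y|<\pi/2$. The branches are spanned by the vectors $F(y+2\pi ij)$, $j\in\mathbb Z$.

Any $n$ consecutive ones form a basis of $V$. Indeed, the shift $y\mapsto y+2\pi i$ is a semilinear bijection of $V$. A dependence among $n$ consecutive vectors would give a proper subspace that contains $F$ and is mapped onto itself by the shift. This contradicts nondegeneracy.

*An auxiliary Green function.* Let
$$\Lambda=\{\rho e^{i\phi}:\ |\phi|\le\pi/(2n),\ \rho\geq0,\ \rho^n\le2\cos n\phi\},$$
which is one lobe of the lemniscate $|1-s^n|\le1$. Let $\psi$ be $n$ times the Green function of the exterior of $\Lambda$ with pole at $\infty$, extended by zero on $\Lambda$. It is continuous and subharmonic. The difference $\psi(s)-\log^+|1-s^n|$ is bounded, and it is nonnegative by the maximum principle.

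The function $\psi(\rho e^{i\phi})$ is even in $\phi$ and nondecreasing for $0\le\phi\le\pi$. To see the monotonicity, let $s\mapsto s'$ be reflection in a nonreal line through $0$. Let $H$ be the half-plane bounded by that line and containing $1$. For $s\in H$ we have $|\arg s|\le|\arg s'|$, so $s'\in\Lambda$ implies $s\in\Lambda$. Thus $\psi(s)-\psi(s')$ is bounded and harmonic in $H\setminus\Lambda$, and nonpositive on its boundary and on $H\cap\Lambda$. Hence $\psi(s)\le\psi(s')$ in $H$.

*The Green gauge.* Define $u_x$ as the gauge split by the $n$ vectors $F(y)$ with $e^y=1-x$ and $-n\pi<\operatorname{Im}y\le n\pi$, with weights
$$u_x(F(y))=\psi(e^{y/n}).$$
This basis changes only when some $y$ crosses $\operatorname{Im}y=n\pi$ and is exchanged with $y-2\pi in$. The two exchanged vectors have the same weight. By the monotonicity just proved, it is the largest weight near the crossing. The exchange therefore leaves the gauge unchanged.

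So $u$ is locally split by a fixed basis $F_1,\dots,F_n$ of continuations of $F$, with weights $\psi(s_j(x))$, where the $s_j$ are the $n$th roots of $1-x$. These weights are subharmonic. They are harmonic except where $x\in I$ and $F_j$ is the vector spanning $V_I$, and there the weight is $0$. Hence $u\in\mathcal U_\infty$.

Let $\tilde u\in\mathcal U_\infty$, $0<\theta<1$ and $\varepsilon>0$. Locally,
$$\delta:=\max_{v\ne0}\big(\theta\tilde u(v)-u(v)\big)=\max_j\big(\theta\tilde u(F_j)-u(F_j)\big).$$
Each term is subharmonic, except possibly the term spanning $V_I$ near a point of $I$. That term is less than $\varepsilon$ near the point, by upper semicontinuity. So $\max(\delta,\varepsilon)$ is subharmonic on $Y$. It is bounded and equals $\varepsilon$ near $\infty$, hence everywhere by (S3). Letting $\varepsilon\to0$ and $\theta\to1$ gives $\tilde u\le u$.

Thus $\Gamma=u$, and the levels $\gamma_k(x)$ are the numbers $\psi(s)$ with $s^n=1-x$.

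*Evaluation.* Let $\omega$ map the exterior of $\Lambda$ conformally onto $\mathbb D$, sending $\infty$ to $0$ and the corner $s=0$ to $-1$. Then $\psi=-n\log|\omega|$ outside $\Lambda$. Put $\zeta=(1-\omega)/(1+\omega)$, and regard $Z=s^{-n}$ as a function of $\zeta$ in the right half-plane.

On the imaginary axis $\operatorname{Re}Z=1/2$, and $Z\to\infty$ as $\zeta\to\infty$. By reflection, $Z$ is a polynomial with $Z(-\bar\zeta)=1-\overline{Z(\zeta)}$. Since $\partial\Lambda\setminus\{0\}$ is an analytic arc, the only critical point of $Z$ in the closed right half-plane is its $n$-fold zero at $\zeta=1$. By symmetry, $Z-1$ has an $n$-fold zero at $-1$, and $\deg Z=2n-1$.

These conditions determine $Z$. With $p=(1-\zeta)/2=\omega/(1+\omega)$, they give
$$s^{-n}=\sum_{j=n}^{2n-1}\binom{2n-1}{j}p^j(1-p)^{2n-1-j}=\frac{\sum_{j=n}^{2n-1}\binom{2n-1}{j}\omega^j}{(1+\omega)^{2n-1}}.\tag{15}$$

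As $x\to\infty$, (15) gives $|\omega|^{-n}\sim\binom{2n-1}{n}|x|$ for every root $s$. So $\gamma_k^{\rm b}=\log\binom{2n-1}{n}$ for all $k$.

At $x=0$, the root $s=1$ lies in $\Lambda$ and gives the exponent $0$. The other $n-1$ roots of unity lie outside $\Lambda$. By (15), their images under $\omega$ are $n-1$ distinct zeros of $\sum_{j<n}\binom{2n-1}{j}\omega^j$, and hence all of its zeros. They give the exponents $-n\log|\omega_i|$. Theorem 5(ii) now yields the stated limits. ∎

## References

[1] Y. Chen, J. Karlsson and T. T. Georgiou, "The role of the time-arrow in mean-square estimation of stochastic processes," arXiv:1507.08334, 2015.

[2] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[3] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, pp. 111–150, 1957.

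[4] R. G. Douglas, H. S. Shapiro and A. L. Shields, "Cyclic vectors and invariant subspaces for the backward shift operator," *Ann. Inst. Fourier*, vol. 20, pp. 37–76, 1970.

[5] Yu. A. Rozanov, "Spectral properties of multivariate stationary processes and boundary properties of analytic matrices," *Theory Probab. Appl.*, vol. 5, pp. 362–376, 1960.

[6] R. F. Matveev, "On singular multidimensional stationary processes," *Theory Probab. Appl.*, vol. 5, 1960.

[7] D.-O. Kang, "Kernels of block Hankel operators and independency of vector-valued functions modulo Nevanlinna class," arXiv:1804.10391, 2018.

[8] M. Rosenblatt, "Some purely deterministic processes," *J. Math. Mech.*, vol. 6, pp. 801–810, 1957.

[9] N. M. Babayan and M. S. Ginovyan, "Asymptotic behavior of the prediction error for stationary sequences," arXiv:2210.06603, 2022.

[10] D. Damanik, A. Pushnitski and B. Simon, "The analytic theory of matrix orthogonal polynomials," arXiv:0711.2703, 2007.

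[11] J. Nuttall, "Asymptotics of diagonal Hermite–Padé polynomials," *J. Approx. Theory*, vol. 42, pp. 299–386, 1984.

[12] H. Stahl, "The convergence of Padé approximants to functions with branch points," *J. Approx. Theory*, vol. 91, pp. 139–204, 1997.

[13] E. A. Rakhmanov and S. P. Suetin, "Tschebyshev–Padé approximations for multivalued functions," arXiv:2106.01047, 2021.

[14] A. Eremenko, B. Fuglede and M. Sodin, "On the Riesz charge of the lower envelope of δ-subharmonic functions," *Potential Analysis*, vol. 1, pp. 191–204, 1992.

[15] M. G. Crandall, H. Ishii and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, pp. 1–67, 1992.

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

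[18] O. Goldman and N. Iwahori, "The space of p-adic norms," *Acta Math.*, vol. 109, pp. 137–177, 1963.

[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[20] R. Nevanlinna, *Analytic Functions*. Springer, 1970.
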